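# The Interpolation Threshold of Stable Symmetric Algorithms in Large Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that fits noisy labels needs large second-layer weights, and their size governs its test error. We ask how small a training algorithm can make them. We consider two-layer networks with Gaussian inputs, unit-norm first-layer weights, and a smooth centered activation with nonzero linear part. We work in the limit of Montanari and Urbani: $n,d\to\infty$ with $n/(md)\to\alpha\in(0,1)$, followed by width $m\to\infty$. Interpolation means vanishing train error in this limit.

We study *stable* (Lipschitz) algorithms, and call them *symmetric* if they treat all neurons alike. For bounded activations, gradient flow from equal second-layer weights is stable and symmetric on every time horizon independent of $d$. We prove:

(i) An exact formula for the best train error of stable symmetric algorithms on pure noise at each weight scale, attained by an efficient algorithm.

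(ii) A corresponding lower bound for multi-index data, and a lower bound on the test error of any such algorithm that interpolates.

(iii) For odd activations and pure noise, an efficient stable algorithm that breaks the symmetry and interpolates strictly below the symmetric threshold. No stable algorithm goes below $\sqrt{1-\alpha}$ times that threshold.

(iv) For high-frequency sinusoidal activations and pure noise, the existence of interpolators whose weights are smaller, by an arbitrarily large factor, than those of any interpolator found by a stable algorithm.

## 1 Introduction

When a model has more parameters than there are samples, many parameter values fit the data, and the training algorithm decides which one is returned. A common hypothesis is that gradient methods return a fit of nearly minimal norm. Assessing it requires two benchmarks: the smallest norm at which a fit exists, and the smallest norm at which one can be found.

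We examine this question for the network
$$f(x)=\frac1m\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle),\qquad W=(w_1,\dots,w_m)\in\mathbb R^{d\times m},\quad \|w_i\|=1 .$$
Given samples $(x_\mu,y_\mu)_{\mu\le n}$, its train error, test error and complexity are
$$\widehat{\mathcal R}=\frac1{2n}\sum_{\mu\le n}(y_\mu-f(x_\mu))^2,\qquad \mathcal R=\frac12\mathbb E\,(y_{\rm new}-f(x_{\rm new}))^2,\qquad \Gamma=\frac{\|a\|_1}{m^{3/2}} .$$
Thus $a_i=\gamma\sqrt m$ corresponds to $\Gamma=\gamma$. The overparametrization ratio is $\alpha=\lim n/(md)$.

Montanari and Urbani [MU25] analyze gradient flow (GF) for this model through the dynamical mean field theory of a Gaussian surrogate of $\widehat{\mathcal R}$. They predict that GF interpolates pure noise of variance $\tau^2$ once $\gamma$ exceeds a threshold $\tau\gamma^*_{\rm GF}(\alpha)$. They further predict that a second layer trained from small values ends near this threshold, which then sets the final test error. They locate the threshold by numerical extrapolation. Their rigorous constraint on it is the complexity bound $\gamma\ge\tau\sqrt\alpha/L_\sigma$ from [Bar96], which does not involve the algorithm.

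- **Q1.** How far can a different optimizer lower the interpolation threshold?
- **Q2.** What test error must it pay to interpolate?

The large-width analysis of [MU25] starts all neurons from statistically identical states.

- **Q3.** Does this symmetry restrict what training can achieve?
- **Q4.** Does GF, or any stable algorithm, find an interpolator of minimal complexity?

Sharp algorithmic thresholds are known for related models. For spherical spin glasses they are due to Subag [Sub21] and Huang and Sellke [HS21]. The work closest to ours is by Montanari and Subag. They compute the value reached by Hessian descent on systems of Gaussian random equations on one sphere [MS23], and prove it optimal among Lipschitz algorithms [MS26]. The paper [MS23] also makes numerical comparisons with non-Gaussian models, including neural networks, but its theorems concern the Gaussian model.

For projections of a Gaussian point cloud, Huang, Sellke and Sun [HSS26] characterize Lipschitz algorithms that choose one direction. Montanari and Zhou [MZ24] give message passing algorithms for $m$ directions, whose value is an $m$-dimensional stochastic control problem.

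We treat the actual network, in which a diverging number of neurons share the same inputs, with no Gaussian approximation. Section 2 gives the results for symmetric algorithms and Section 3 removes the symmetry. Section 4 returns to the questions above. The proofs are in the appendices.

## 2 Main results: Symmetric algorithms

We use the $k$-index model. The inputs are $x_\mu\sim\mathsf N(0,I_d)$, and $y_\mu$ equals $\varphi(U^{\mathsf T}x_\mu)$ plus independent $\mathsf N(0,\tau^2)$ noise. Here $U\in\mathbb R^{d\times k}$ has orthonormal columns, $k$ is fixed, $\varphi$ is Lipschitz and $\tau>0$. *Pure noise* is the case $k=0$, $\varphi=0$.

**Standing assumptions.** We take $\alpha\in(0,1)$. The activation $\sigma\in C^2$ is nonlinear, $\sigma'$ and $\sigma''$ are bounded, and $\mathbb E\sigma(Z)=0$, $\mathbb E\sigma'(Z)\ne0$ for $Z\sim\mathsf N(0,1)$.

For standard Gaussians $Z,Z'$ with correlation $q$, let
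$$h(q)=\mathbb E\,\sigma(Z)\sigma(Z'),\qquad \tilde h(q)=h(q)-h'(0)q,\qquad \mathcal E=\int_0^1\sqrt{h''(q)}\,dq .$$

For a random quantity $Y$, the statement $Y\le c+o(1)$ means the following. For each $\epsilon>0$ and all $m\ge m_0(\epsilon)$, we have $\mathbb P(Y\le c+\epsilon)\to1$ as $n,d\to\infty$ with $n/d\to\alpha m$. Lower bounds and equalities are read in the same way.

An *algorithm* is a family of maps $(X,y,\omega)\mapsto(a,W)$ indexed by $m$ and $d$. The seed $\omega=(\omega_0,\omega_1,\dots,\omega_m)$ is an independent standard Gaussian vector.

- It is **stable** if, for each $m$, there are sets of inputs of probability tending to one on which $\|a\|$ is bounded uniformly in $d$ and the map is $L_d$-Lipschitz in Euclidean norm, with $L_d\to0$.
- It is **symmetric** if permuting $\omega_1,\dots,\omega_m$ permutes the neurons $(a_i,w_i)$ accordingly.
- It is **efficient** if it consists of a $d$-independent number of multiplications by $X$ or $X^{\mathsf T}$, row-wise applications of fixed functions, and normalizations.

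The usual notion of a dimension-free Lipschitz algorithm corresponds to $L_d=O(d^{-1/2})$, so our class is larger.

Our results are expressed through one differential equation. Set $\xi=\gamma^2\tilde h$ and let $\rho$ solve $\rho'(q)=\Psi(q,\rho(q))$ on $[0,1]$ with $\rho(0)=\tau$, where
$$\Psi(q,\rho)=\min_{0\le\beta\le1}\Big\{\frac{(1-\beta)^2\xi'(q)}{2\rho}-\sqrt{(\alpha^{-1}-\beta^2)\,\xi''(q)}\Big\}\qquad(\rho>0).\tag{2.1}$$
For $\rho\le0$ we put $\Psi=-\sqrt{(\alpha^{-1}-1)\xi''}$. Define
$$e_{\rm sym}(\gamma,\tau)=\tfrac12\max(\rho(1),0)^2 .$$
Appendix A.1 shows that $e_{\rm sym}(\gamma,\tau)=0$ exactly when $\gamma\ge\tau\gamma_{\rm sym}(\alpha)$, for a threshold that satisfies
$$\frac{\sqrt\alpha}{\mathcal E}\le\gamma_{\rm sym}(\alpha)\le\frac1{\mathcal E}\sqrt{\frac\alpha{1-\alpha}} .\tag{2.2}$$
Up to Lagrange duality, (2.1) is the Hessian descent equation of [MS23, Eq. (23)] for the covariance $\tau^2+\gamma^2\tilde h$. Our contribution is to show that it is the exact limit of symmetric training of the network, and that asymmetric training can beat it.

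### 2.1 Technique

*Step 1.* At fixed width, the preactivations of a typical sample split into the endpoint of a Gaussian martingale and a reaction term $b$. We reveal the inputs gradually, as a Brownian motion. At every time, the unrevealed variance of $b$ is at most $d/n$ times the unrevealed variance of the Gaussian part. This follows from an inequality for Hermite expansions, and it takes the place of the branching overlap gap arguments of [HS21, HSS26]. The splitting itself is the cavity decomposition, in the Stein-formula form used in [BZ23].

*Step 2.* As $m\to\infty$, the network output becomes linear in $b$. We bound the residual from below by correlating it with an explicit stochastic integral. The constraint of Step 1 gives the sharp answer because the associated Lagrange multiplier is monotone in time.

*Step 3.* We construct a reaction term that achieves equality, and realize it by incremental message passing, following [MZ24].

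### 2.2 Fitting pure noise

**Theorem 1.** *Consider pure noise data and let $\gamma>0$.*

*(a) Every stable symmetric algorithm with $\Gamma=\gamma+o(1)$ satisfies $\widehat{\mathcal R}\ge e_{\rm sym}(\gamma,\tau)-o(1)$.*

*(b) There is an efficient stable symmetric algorithm with all $a_i=\gamma\sqrt m$ such that*
$$\widehat{\mathcal R}=e_{\rm sym}(\gamma,\tau)+o(1),\qquad \mathcal R=\tfrac12\big(\tau^2+\gamma^2\tilde h(1)\big)+o(1).$$

Hence $\tau\gamma_{\rm sym}(\alpha)$ is the exact interpolation threshold of this class.

### 2.3 Fitting data with latent structure

Let $\tau_*^2=\tau^2+\mathbb E\varphi(g)^2-\|\mathbb E\,g\varphi(g)\|^2$, where $g\sim\mathsf N(0,I_k)$. This is the mean square error of the best linear predictor.

**Theorem 2.** *Consider $k$-index data and a stable symmetric algorithm.*

*(a) If $\Gamma=\gamma+o(1)$ with $\gamma>0$, then $\widehat{\mathcal R}\ge e_{\rm sym}(\gamma,\tau_*)-o(1)$.*

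*(b) If $\widehat{\mathcal R}=o(1)$, then*
$$\Gamma\ge\tau_*\gamma_{\rm sym}(\alpha)-o(1),\qquad \mathcal R\ge\frac{\tau_*^2}2\Big(1+\gamma_{\rm sym}(\alpha)^2\,\tilde h(1)\Big)-o(1).$$

The replacement of $\tau$ by $\tau_*$ agrees with the prediction of [MU25] for GF. For pure noise, Theorem 1(b) attains both bounds in (b).

**Remark 2.1.** Suppose $\sigma$ is also bounded. Start GF from independent uniform $w_i$ and equal $a_i=a_0(m)$, and run it for any time $t(m)$ independent of $d$, with the second layer trained or frozen. This algorithm is stable and symmetric (Appendix A.2). The lower bounds therefore cover both the lazy and the mean field initializations of [MU25].

## 3 Breaking the symmetry between neurons

The data in this section are pure noise. The first result bounds the benefit of asymmetry and shows that it can be positive.

**Theorem 3.** *(a) Every stable algorithm with $\Gamma\le\gamma+o(1)$, symmetric or not and with second-layer weights of any signs, satisfies*
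$$\sqrt{2\widehat{\mathcal R}}\ \ge\ \tau-\gamma\mathcal E/\sqrt\alpha-o(1).$$
*In particular, interpolation requires $\gamma\ge\tau\sqrt\alpha/\mathcal E\ge\sqrt{1-\alpha}\;\tau\gamma_{\rm sym}(\alpha)$.*

*(b) Suppose $h''(0)=0$, as holds for odd $\sigma$. For every $\alpha\in(0,1)$ there are $\gamma<\tau\gamma_{\rm sym}(\alpha)$ and an efficient stable algorithm with all $a_i=\gamma\sqrt m$ such that $\widehat{\mathcal R}=o(1)$ and $\mathcal R=\frac12(\tau^2+\gamma^2\tilde h(1))+o(1)$.*

The algorithm in (b) builds half of the neurons slightly ahead of the others. The leading half cancels part of the fluctuations created by the lagging half. Giving groups of variables separate clocks is an idea from multi-species spin glasses [HS23].

The second result shows that the barrier in Theorem 3(a) can lie far above the complexity at which interpolators exist.

**Theorem 4.** *Let $\sigma(z)=\sqrt2\sin(\Omega z)$ with $\Omega$ a sufficiently large constant, and fix all $a_i=\gamma\sqrt m$ with*
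$$\gamma^2=\frac{3\alpha\tau^2}{(1-\alpha)\log\Omega}.$$
*Then $\min_W\widehat{\mathcal R}=o(1)$. Every stable algorithm that interpolates has $\Gamma\ge\tau\sqrt\alpha/2-o(1)$.*

## 4 Discussion

**Room for better optimizers (Q1).** On pure noise, stable symmetric methods can lower the threshold to $\tau\gamma_{\rm sym}(\alpha)$ and no further. As $\alpha\to0$, the threshold for all stable algorithms is $(1+O(\alpha))\,\tau\sqrt\alpha/\mathcal E$.

**The cost of interpolation (Q2).** A stable symmetric algorithm that interpolates predicts strictly worse than the best linear function, whatever features it learned along the way.

**Symmetry and implicit bias (Q3, Q4).** Take $\sigma=\tanh$, pure noise and any $\alpha<1$. If GF as in Remark 2.1 interpolates, then another efficient algorithm interpolates with strictly smaller complexity and test error. In this setting, therefore, GF does not minimize complexity. For the activations of Theorem 4, every stable algorithm misses the minimum by a factor that diverges with $\Omega$.

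**What remains open.** We do not determine whether GF attains $\gamma_{\rm sym}$, or the exact threshold without symmetry. Our matching algorithm is for pure noise only. The results do not cover training times polynomial in $d$, over which stability may fail.

## References

[Bar96] P. Bartlett. For valid generalization the size of the weights is more important than the size of the network. NIPS, 1996.

[BZ23] P. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. Ann. Statist., 2023.

[Fri90] A. Frieze. On the independence number of random graphs. Discrete Math., 1990.

[HS21] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[HS23] B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

[HSS26] B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

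[JM13] A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. arXiv:1211.5164.

[MS23] A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.

[MS26] A. Montanari and E. Subag. Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390.

[MU25] A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[MZ24] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

[PT05] G. Peccati and C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. Séminaire de Probabilités XXXVIII, 2005.

[Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.

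## Appendix A. Setting and preliminaries

Write $\bar\alpha=\alpha m$, $s_1=\mathbb E\sigma'(Z)$ and $\tilde\sigma(z)=\sigma(z)-s_1z$. The function $\tilde h$ has nonnegative Taylor coefficients and $\tilde h(0)=\tilde h'(0)=0$. For $j\le2$ we have $\tilde h^{(j)}(q)=\mathbb E\,\tilde\sigma^{(j)}(Z)\tilde\sigma^{(j)}(Z')$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ may depend on $m$ only in Appendices A.2, B and D.1, where $m$ is fixed.

### A.1 The differential equation

For $q>0$ and $\rho>0$, the function minimized in (2.1) is strictly convex, decreasing at $\beta=0$ and increasing at $\beta=1$. With $\nu=(\alpha^{-1}-\beta^2)^{1/2}$, its minimizer solves
$$(1-\beta)\,\xi'/\rho=\beta\sqrt{\xi''}/\nu .\tag{A.1}$$
Hence $|\partial_\rho\Psi|=(1-\beta)^2\xi'/(2\rho^2)$ is bounded both by $\xi'/(2\rho^2)$ and by $\xi''/(2(\alpha^{-1}-1)\xi')$. So, away from $(q,\rho)=(0,0)$, the function $\Psi$ is continuous and locally Lipschitz in $\rho$, including across $\rho=0$. Moreover,
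$$-\sqrt{\xi''/\alpha}\ \le\ \Psi\ \le\ -\sqrt{(\alpha^{-1}-1)\xi''}.\tag{A.2}$$
The solution is therefore unique, and it is continuous and strictly increasing in its initial value.

The function $\rho/\gamma$ solves the equation with $\gamma=1$ and initial value $\tau/\gamma$. Thus $\rho(1)$ changes sign at a single value $\gamma_{\rm sym}$ of $\gamma/\tau$. Integrating (A.2) gives (2.2).

### A.2 Gradient flow is stable

Let $r\in\mathbb R^n$ be the vector of residuals. Up to a bounded time change, GF reads
$$\dot a_i=\tfrac1n\langle r,\sigma(Xw_i)\rangle,\qquad \dot w_i=\tfrac{a_i}n(I-w_iw_i^{\mathsf T})X^{\mathsf T}\big(r\odot\sigma'(Xw_i)\big),\qquad w_i(0)=\omega_i/\|\omega_i\| .$$
It is clearly symmetric. With probability tending to one,
$$\|X\|_{\rm op}+\|y\|\le C\sqrt n,\qquad \max_\mu|y_\mu|\le C\sqrt{\log n},\qquad \min_i\|\omega_i\|\ge\sqrt d/2 .$$
On this set $\|r\|\le C\sqrt n$, since the risk decreases. For bounded $\sigma$, it follows that $|a_i|\le C$ and $\max_\mu|r_\mu|\le C\sqrt{\log n}$ up to time $t(m)$.

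Take two inputs in this set at distance $\Delta$, and let $D$ be the distance between their trajectories. The two vector fields differ by at most $C\sqrt{\log n}\,(D+\Delta/\sqrt n)$. Grönwall's inequality gives $L_d\le Cn^{-1/2}e^{C\sqrt{\log n}}\to0$. The same argument applies with $a$ frozen.

### A.3 A martingale inequality

**Lemma A.1.** *Let $q:[0,1]\to[0,1]$ be continuous, nondecreasing and onto, and let $\kappa\ge0$ be bounded and nondecreasing. Let $K$ and $b$ be continuous square-integrable vector martingales with $K(0)=0$ and*
$$d\,\mathbb E\|K(s)\|^2\le\kappa(q(s))^2\,dq(s),\qquad \mathbb E\|b(1)-b(s)\|^2\le A^2(1-q(s)).$$
*Then $|\mathbb E\langle K(1),b(1)\rangle|\le A\int_0^1\kappa$.*

*Proof.* By adding a small constant we may assume $\inf\kappa>0$. The Kunita–Watanabe inequality gives
$$|\mathbb E\langle K(1),b(1)\rangle|^2\le\int\frac{d\,\mathbb E\|K(s)\|^2}{\kappa(q(s))}\ \int\kappa(q(s))\,d\,\mathbb E\|b(s)\|^2 .$$
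The first factor is at most $\int\kappa$. The function $\kappa\circ q$ is a positive mixture of indicators of intervals ending at $1$, so the second factor is at most $A^2\int\kappa$. ∎

## Appendix B. The preactivations of a stable algorithm

**Proposition B.1.** *Fix $m$ and a stable algorithm. Every sequence $d\to\infty$ has a subsequence along which $a$, $U^{\mathsf T}W$, $W^{\mathsf T}W$ and $\widehat{\mathcal R}$ converge in probability to constants $a,V,Q,e$, and for which the following objects exist on one probability space:*

- *a pair $(g,y)$ distributed as $(U^{\mathsf T}x_1,y_1)$;*
- *a continuous centered Gaussian process $(G(s))_{s\in[0,1]}$ in $\mathbb R^m$, independent of $(g,y)$, with independent increments, $G(0)=0$ and covariance $S(s)$;*
- *a random vector $b\in\mathbb R^m$.*

*The vector $Z=V^{\mathsf T}g+G(1)$ has standard normal coordinates, and*
$$2e\ge\mathbb E\Big(y-\frac1m\sum_ia_i\sigma(Z_i+b_i)\Big)^2 .\tag{B.1}$$
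*With $\mathcal G_s$ generated by $(g,y,(G(u))_{u\le s})$ and $b(s)=\mathbb E[b\mid\mathcal G_s]$,*
$$\mathbb E\,bb^{\mathsf T}\preceq\frac{S(1)}{\bar\alpha},\qquad \mathbb E\,(b(1)-b(s))(b(1)-b(s))^{\mathsf T}\preceq\frac{S(1)-S(s)}{\bar\alpha}.\tag{B.2}$$
*If the algorithm is symmetric, then $a,V,Q$ and $S(s)$ are invariant under permutations of the neurons.*

*Proof.* **Reduction.** Extend the algorithm from its good set by Kirszbraun's theorem. In the symmetric case, first intersect the good set with its permuted copies, and then average the extension over permutations. Project each $w_i$ onto the unit ball and $a$ onto a fixed ball. The new map agrees with the old one with probability tending to one. It is an $L$-Lipschitz function of the underlying standard Gaussians, with $L\to0$. Its Jacobian therefore satisfies
$$\|\nabla W\|_F^2\le mdL^2=o(n).\tag{B.3}$$

By the Poincaré inequality, $a$, $U^{\mathsf T}W$ and $W^{\mathsf T}W$ have vanishing variance. The function $\widehat{\mathcal R}^{1/2}$ has vanishing Lipschitz constant on $\{\|X\|_{\rm op}\le C\sqrt n\}$, so it also concentrates. Pass to a subsequence along which all four quantities converge.

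Put $g_\mu=U^{\mathsf T}x_\mu$. From now on, $x_\mu$ and $W$ denote the components orthogonal to $U$. Let $\mathcal F_0$ be generated by all the pairs $(g_\mu,y_\mu)$. Realize $((x_\mu)_\mu,\omega)$ as the value at time $1$ of an independent Brownian motion, and let $\mathcal F_t$ be the resulting filtration. For any variable $Y$ write $Y(t)=\mathbb E[Y\mid\mathcal F_t]$. Set $S_d(t)=t\,\mathbb E\,W(t)^{\mathsf T}W(t)$.

Fix $c\in\mathbb R^m$ and let $w=Wc$. Let $w^{[j]}$ be its Hermite component of degree $j$, conditionally on $\mathcal F_0$. Then
$$c^{\mathsf T}S_d(t)c=\sum_{j\ge0}t^{j+1}\mathbb E\|w^{[j]}\|^2,\qquad \sum_jj\,\mathbb E\|w^{[j]}\|^2=\mathbb E\|\nabla w\|_F^2=o(n).\tag{B.4}$$

**Splitting the preactivations.** For a standard Gaussian vector $z$ and a Sobolev vector field $u$, integrating by parts twice gives
$$\mathbb E(\langle z,u\rangle-\operatorname{div}u)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}[(\nabla u)^2]\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2 .\tag{B.5}$$
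Let $W^\mu$ be the average of $W$ over $x_\mu$, and define
$$G^\mu=(W^\mu)^{\mathsf T}x_\mu,\qquad b^\mu_i=\operatorname{div}_{x_\mu}w_i .$$
Apply (B.5) with $z=x_\mu$ and $u=w_i-w_i^\mu$. Together with the Poincaré inequality in $x_\mu$ and (B.3), this gives
$$\frac1n\sum_\mu\mathbb E\Big[\|W-W^\mu\|_F^2+\|W^{\mathsf T}x_\mu-G^\mu-b^\mu\|^2\Big]\le\frac3n\mathbb E\|\nabla W\|_F^2\to0 .\tag{B.6}$$

**The variance of the reaction term.** For $j\ge1$, let $\psi\in\mathbb R^n$ have coordinates $\psi_\mu=\operatorname{div}_{x_\mu}w^{[j]}$. It has pure Hermite degree $j-1$, so $\mathbb E\|\nabla\psi\|_F^2=(j-1)\mathbb E\|\psi\|^2$. Integration by parts gives
$$\mathbb E\|\psi\|^2=\sum_l\mathbb E\big[w^{[j]}_l\,\delta_l\big],\qquad \delta_l=\sum_\mu\big(x_{\mu l}\psi_\mu-\partial_{x_{\mu l}}\psi_\mu\big),$$
where $l$ runs over the $d-k$ coordinates. Apply (B.5) to each column $z=(x_{\mu l})_{\mu\le n}$ and sum over $l$. This gives $\sum_l\mathbb E\delta_l^2\le(d+j-1)\mathbb E\|\psi\|^2$. By Cauchy–Schwarz,
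$$\mathbb E\|\psi\|^2\le(d+j)\,\mathbb E\|w^{[j]}\|^2 .$$
Now $\psi_\mu$ is the component of degree $j-1$ of $\langle c,b^\mu\rangle$. Using $1-t^{j-1}\le1-t^{j+1}$ and (B.4), we obtain, uniformly in $t$,
$$\frac1n\sum_\mu\mathbb E\langle c,b^\mu-b^\mu(t)\rangle^2\le\sum_{j\ge1}(1-t^{j-1})\frac{d+j}n\,\mathbb E\|w^{[j]}\|^2\le\frac dn\,c^{\mathsf T}(S_d(1)-S_d(t))c+o_d(1).\tag{B.7}$$
In the same way, $n^{-1}\sum_\mu\mathbb E\langle c,b^\mu\rangle^2\le(d/n)\,c^{\mathsf T}S_d(1)c+o_d(1)$.

**Gaussian increments.** Choose $\mu$ uniformly at random and include it in $\mathcal F_0$. Take $t\le t'$, possibly depending on $d$, and let $u=W^\mu c$. Then
$$\Delta:=\langle c,G^\mu(t')-G^\mu(t)\rangle=\langle u(t'),x_\mu(t')-x_\mu(t)\rangle+\langle u(t')-u(t),x_\mu(t)\rangle .$$
Let $(\tilde\Delta,\tilde u)$ be a conditionally independent copy given $\mathcal F_t$. The processes $u,\tilde u$ are independent of the paths of $x_\mu$. Given these processes, $(\Delta,\tilde\Delta)$ is centered Gaussian with
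$$\operatorname{Var}\Delta=(t'-t)\|u(t')\|^2+t\|u(t')-u(t)\|^2,\qquad \operatorname{Cov}(\Delta,\tilde\Delta)=t\langle u(t')-u(t),\tilde u(t')-u(t)\rangle .$$

By (B.6), replacing $u$ by $w$ changes these quantities by $o_d(1)$ in $L^1$. They then become $O(L)$-Lipschitz functions of standard Gaussians. So they concentrate at their means, which are $v_d=c^{\mathsf T}(S_d(t')-S_d(t))c$ and $0$. Hence $\mathbb Ee^{i\Delta}=e^{-v_d/2}+o_d(1)$ and $\mathbb Ee^{i(\Delta-\tilde\Delta)}=e^{-v_d}+o_d(1)$. Expanding the square gives
$$\mathbb E\,\big|\mathbb E[e^{i\Delta}\mid\mathcal F_t]-e^{-v_d/2}\big|^2\to0 .\tag{B.8}$$

**Passing to the limit.** Define $t_d(s)$ by $t_d+\operatorname{tr}S_d(t_d)=s(1+\operatorname{tr}S_d(1))$. The functions $S_d\circ t_d$ are nondecreasing and uniformly Lipschitz, so they converge to some $S$ along a subsequence. By tightness, along a further subsequence,
$$\big(g_\mu,y_\mu,b^\mu,(G^\mu(t_d(s)),b^\mu(t_d(s)))_{s\in\mathbb Q\cap[0,1]}\big)\ \Rightarrow\ \big(g,y,b,(G(s),\hat b(s))_s\big).$$
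By (B.8) and the tower property, the increments of $G$ after time $s$ are independent Gaussians, jointly independent of $(\mathcal G_s,\hat b(s))$. Extend $G$ to all $s$ by continuity.

It follows that $\mathbb E[\hat b(s)\mid\mathcal G_1]$ is $\mathcal G_s$-measurable. Therefore
$$\mathbb E\langle c,b(1)-b(s)\rangle^2\le\mathbb E\big\langle c,\mathbb E[b-\hat b(s)\mid\mathcal G_1]\big\rangle^2\le\mathbb E\langle c,b-\hat b(s)\rangle^2 .$$
Fatou's lemma, (B.7) and the bound after it give (B.2) for rational $s$. Monotonicity extends it to all $s$.

Finally, for each $M$, the expected squared residual of sample $\mu$, truncated at $M$, is at most $\mathbb E\min(2\widehat{\mathcal R},M)$. Use (B.6), let $d\to\infty$, and then let $M\to\infty$ to get (B.1). The covariance of $Z$ is $V^{\mathsf T}V+S(1)=Q$, which has unit diagonal. In the symmetric case, permuting the seeds preserves the law of the construction, which gives the invariance. ∎

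## Appendix C. Lower bounding the train and test errors

We argue along subsequences. It suffices to take a sequence $m\to\infty$, a limit from Proposition B.1 for each $m$, and to prove the bounds for these limits. Put $\gamma_m=\|a\|_1/m^{3/2}$ and
$$f=\frac1m\sum_ia_i\sigma(Z_i+b_i),\qquad f^0=\frac1m\sum_ia_i\sigma(Z_i).$$
For the train error bounds, $\gamma_m$ is bounded and we may assume $\|y-f\|_2\le C$. By (B.2), $\|b_i\|_2\le\bar\alpha^{-1/2}$. Consequently
$$\|f-f^0\|_2\le C\gamma_m,\qquad \|s_1\langle a/m,Z\rangle\|_2\le\|f^0\|_2\le C .\tag{C.1}$$
The second bound holds because $s_1\langle a/m,Z\rangle$ is the degree-one Hermite component of $f^0$. We will also use
$$|\sigma(z+u)-\sigma(z)-\sigma'(z)u|\le C\min(|u|,u^2)\le C|u|^{3/2}.\tag{C.2}$$

### C.1 Proof of Theorem 3(a)

Here $Z=G(1)$ is independent of $y$, so
$$\tau\|y-f\|_2\ge\mathbb E[y(y-f)]=\tau^2-\mathbb E[y(f-f^0)].$$
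By (C.2),
$$f-f^0=s_1\langle a/m,b\rangle+\frac1m\sum_ia_i\tilde\sigma'(Z_i)b_i+{\rm err},\qquad \|{\rm err}\|_{4/3}\le C\sqrt m\,\bar\alpha^{-3/4}\to0 .$$
The first term is $O(\bar\alpha^{-1/2})$ in $L^2$, by (B.2) and (C.1).

For the second term, consider the martingale $K(s)=y\,\mathbb E[\tilde\sigma'(Z_i)\mid\mathcal G_s]$. It starts at $0$ and has $\mathbb EK(s)^2=\tau^2\tilde h'(S_{ii}(s))$. Lemma A.1 with $q=S_{ii}$, $\kappa=\tau\sqrt{h''}$ and $A=\bar\alpha^{-1/2}$ gives
$$|\mathbb E[y\,\tilde\sigma'(Z_i)b_i]|\le\tau\mathcal E/\sqrt{\bar\alpha}.$$
Summing over $i$ yields $\|y-f\|_2\ge\tau-\gamma_m\mathcal E/\sqrt\alpha-o(1)$. The last claim follows from (2.2). ∎

### C.2 Proof of Theorems 1(a) and 2(a)

By symmetry all $a_i$ are equal. Replacing $\sigma$ by $-\sigma$ if necessary, we have $a_i=\gamma_m\sqrt m$ with $\gamma_m\to\gamma>0$. Let $\rho$ solve (2.1) with $\rho(0)=\tau_*$. We may assume $\rho(1)>0$, so that $\rho$ is bounded away from zero.

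**Reduction to a Brownian motion.** Let $P=I-\mathbf 1\mathbf 1^{\mathsf T}/m$ and $\eta=\langle\mathbf 1,Z\rangle/\sqrt m$. By invariance, $S(s)P=\lambda(s)P$ for a scalar $\lambda(s)$. Also $PZ=PG(1)$, and the process $PG$ is independent of $(g,y,\eta)$.

Since $s_1\ne0$, (C.1) gives $\mathbb E\eta^2\le C$. The identity $m=\mathbb E\|Z\|^2=(m-1)\lambda(1)+\mathbb E\eta^2$ then gives $\lambda(1)=1+O(1/m)$. With $q(s)=\lambda(s)/\lambda(1)$, (B.2) yields
$$\mathbb E\|Pb\|^2\le\frac1\alpha,\qquad \mathbb E\|Pb(1)-Pb(s)\|^2\le\frac{1-q(s)}\alpha,\qquad \mathbb E\|b-Pb\|^2\le\frac Cm .\tag{C.3}$$

Adding an independent Brownian motion in the direction $\mathbf 1$, we obtain a standard Brownian motion $B$ in $\mathbb R^m$ with $PG(s)=\sqrt{\lambda(1)}\,PB(q(s))$. It is independent of $(g,y,\eta)$. Enlarge $\mathcal G_s$ by the added motion up to time $q(s)$, which leaves $b(s)$ unchanged. Up to a vector whose norm is $O(m^{-1/2})$ in $L^2$,
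$$Z+b=B(1)+Pb+\zeta\,\mathbf 1/\sqrt m,\qquad \zeta=\eta-\langle\mathbf 1,B(1)\rangle/\sqrt m .\tag{C.4}$$
This error is negligible, because $f$ is a $C$-Lipschitz function of $Z+b$.

**Linearization.** Let $F(q)$, $J_i(q)$ and $H_i(q)$ be the conditional expectations, given $B$ up to time $q$, of
$$\frac\gamma{\sqrt m}\sum_i\tilde\sigma(B_i(1)),\qquad \frac\gamma{\sqrt m}\tilde\sigma'(B_i(1)),\qquad \frac\gamma{\sqrt m}\sigma''(B_i(1)).\tag{C.5}$$
Then $F(0)=0$, $J(0)=0$, $dF=\langle J,dB\rangle$ and $dJ_i=H_i\,dB_i$. The coordinates of $J$ are independent, and so are those of $H$. Uniformly in $q$ and in every fixed $L^p$, we therefore have
$$|J_i|,|H_i|\le Cm^{-1/2},\qquad \|J\|^2=\xi'(q)+O(m^{-1/2}),\qquad \|H\|^2=\xi''(q)+O(m^{-1/2}).\tag{C.6}$$

Expand $\tilde\sigma$ around $B(1)$ in (C.4), with increment $u=Pb+\zeta\mathbf 1/\sqrt m$. By (C.2) and Hölder's inequality, the remainder in $f$ is at most $Cm^{-1/4}\|u\|^{3/2}$, and $\mathbb E\|u\|^2\le C$. Since $\mathbb EJ_i=0$, we also have $\|\langle J(1),\mathbf 1\rangle/\sqrt m\|_4=O(m^{-1/2})$. Hence
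$$f=\gamma s_1\eta+F(1)+\langle J(1),Pb\rangle+o(1)\quad\text{in }L^{4/3}.\tag{C.7}$$

**The test variable.** Let $\beta(q)$ be the minimizer in (2.1) along the solution, and define
$$\chi=\frac\nu{\rho\sqrt{\xi''}},\qquad \Lambda(q)=\exp\Big(-\int_q^1\chi\xi''\Big),\qquad \theta=\Lambda(1-\beta),\qquad \ell=\frac\Lambda\chi .$$
The function $\chi\xi''$ is bounded. All these functions are $C^1$ on $(0,1)$, by the implicit function theorem. Equations (A.1) and (2.1) become
$$\beta=\chi(1-\beta)\xi',\qquad \beta^2+\chi^2\rho^2\xi''=\alpha^{-1},\qquad (\rho^2)'=(1-\beta)^2\xi'-2\chi\xi''\rho^2 .$$
Substitution gives
$$(\Lambda^2\rho^2)'=\theta^2\xi',\qquad \Lambda^2\rho^2\xi''+\theta^2\xi'^2=\frac{\ell^2}\alpha,\qquad (\Lambda\rho^2)'=\theta\xi'-\frac\ell\alpha .\tag{C.8}$$

We claim that $\ell$ is nondecreasing. We have $\theta\xi'=\ell\beta$ and $1/\theta=1/\Lambda+\xi'/\ell$. Since $(1/\Lambda)'=-\xi''/\ell$, it follows that $\theta'=\theta^2\xi'\ell'/\ell^2$. Differentiating the middle identity in (C.8) now gives
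$$2(\alpha^{-1}-\beta^3)\,\ell\ell'=3\theta^2\xi'\xi''+\Lambda^2\rho^2\xi'''\ge0 ,$$
which proves the claim.

Let $y_\perp=y-\langle\mathbb E[g\varphi(g)],g\rangle$, so that $\mathbb Ey_\perp^2=\mathbb E[y_\perp y]=\tau_*^2$ and $\mathbb E[y_\perp\eta]=0$. Define
$$T(q)=\Lambda(0)\,y_\perp-\int_0^q\theta\,dF .$$
By (C.8), $\mathbb ET(q)^2=\Lambda^2\rho^2$. Also $\|T(q)\|_4\le C$. So (C.7) gives
$$\mathbb E[T(1)(y-f)]=\Lambda(0)\tau_*^2+\int_0^1\theta\xi'-\mathbb E\langle T(1)J(1),Pb\rangle+o(1).\tag{C.9}$$

**Bounding the reaction term.** Let $K(q)=\int_0^q(T\,dJ+J\,dT)$. By Itô's formula, $T(1)J(1)-K(1)$ has coordinates $-\int\theta J_iH_i\,dq$, so its norm is $O(m^{-1/2})$. By (C.6) and (C.8),
$$\frac d{dq}\mathbb E\|K\|^2=\mathbb E\Big[T^2\|H\|^2+\theta^2\|J\|^4-2\theta T\sum_iH_iJ_i^2\Big]=\frac{\ell^2}\alpha+O(m^{-1/2}).$$
Apply Lemma A.1 to $K(q(s))$ and $Pb(s)$, with $\kappa=\ell/\sqrt\alpha+Cm^{-1/4}$ and, by (C.3), $A=\alpha^{-1/2}$. This gives
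$$\mathbb E\langle T(1)J(1),Pb\rangle\le\frac1\alpha\int_0^1\ell+o(1).$$
Insert this in (C.9) and integrate the last identity of (C.8). We get $\mathbb E[T(1)(y-f)]\ge\rho(1)^2-o(1)$. Since $\|T(1)\|_2=\rho(1)$, Cauchy–Schwarz gives $\|y-f\|_2\ge\rho(1)-o(1)$. The result follows from (B.1). ∎

### C.3 Proof of Theorem 2(b)

Suppose $\gamma_m\to\gamma<\tau_*\gamma_{\rm sym}$ along a subsequence. If $\gamma>0$, Appendix C.2 bounds the train error away from zero. If $\gamma=0$, then (C.1) gives $\|y-f\|_2\ge\|y-f^0\|_2-o(1)\ge\tau-o(1)$. Both cases contradict interpolation, which proves the bound on $\Gamma$.

The test error is a continuous function of $(a,U^{\mathsf T}W,W^{\mathsf T}W)$. In the limit, all columns of $V$ equal one vector $v$, and all off-diagonal entries of $Q$ equal one number $c\ge-1/(m-1)$. Put $z=\gamma_m\sqrt m\,\|v\|$.

The conditional expectation of $\tilde\sigma(Z_i)$ given $g$ has $L^2$ norm $\tilde h(\|v\|^2)^{1/2}\le C\|v\|^2$. Separating Hermite degree one from the other degrees therefore gives
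$$2\mathcal R\ge\tau_*^2+\gamma_m^2\big[\tilde h(1)+(m-1)\tilde h(c)\big]+(|s_1|z-C)_+^2-\frac{Cz^2}{\gamma_m\sqrt m}.$$
Here $(m-1)\tilde h(c)\ge-\tilde h(1)/(m-1)$. Since $\gamma_m$ is bounded below, the sum of the last two terms is at least $-o(1)$, uniformly in $z$. The bound on $\Gamma$ completes the proof. ∎

## Appendix D. Constructing the algorithms

The data are now pure noise, and all $a_i=\gamma\sqrt m$. The neurons form either one group, or two groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $P$ be the projector that subtracts the mean within each group. Equivariance refers to permutations within groups, and $\mathrm{Av}$ denotes the uniform average over groups.

Each neuron has a piecewise $C^1$ clock $q_i(t)$ that depends only on its group, with $q_i(0)=0$, $q_i(1)=1$ and $\dot q_i\in[\frac12,\frac32]$. Let $B$ be a standard Brownian motion in $\mathbb R^m$, independent of $y\sim\mathsf N(0,\tau^2)$. Set $G_i(t)=\int_0^t\sqrt{\dot q_i}\,dB_i$.

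### D.1 Realizing a reaction term

The next lemma adapts the incremental stage of [MZ24] to include labels and symmetry.

**Lemma D.1.** *Fix $m$ and $\epsilon>0$, with all group sizes greater than $1/\epsilon$. Let $M$ be an equivariant martingale in the filtration of $(y,B)$, with $M(0)=0$ and $d\,\mathbb EM_i^2\le(1-\epsilon)\,dt/\bar\alpha$. Put $b_i(t)=\int_0^t\sqrt{\dot q_i}\,dM_i$.*

*There is an efficient equivariant procedure, $O(d^{-1/2})$-Lipschitz on a set of probability tending to one, whose output satisfies $\tilde W^{\mathsf T}\tilde W\to P$. The empirical law of $(y_\mu,\tilde W^{\mathsf T}x_\mu)$ converges in Wasserstein-2 distance to a law that can be made arbitrarily close to that of $(y,P(G(1)+b(1)))$.*

*Proof.* Let $N$ be a power of two. For $1\le l\le N$, define
$$B^l=\sqrt N\big(B(\tfrac lN)-B(\tfrac{l-1}N)\big),\qquad D_l=\operatorname{diag}\big(q_i(\tfrac lN)-q_i(\tfrac{l-1}N)\big)^{1/2},$$
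$$\phi^l=\sqrt N\,P\,\mathbb E\big[M(\tfrac lN)-M(\tfrac{l-1}N)\ \big|\ y,B^1,\dots,B^N\big],\qquad \phi^0=0 .$$
Each $\phi^l$ is an equivariant function of $(y,B^1,\dots,B^l)$, with mean zero given $(y,B^1,\dots,B^{l-1})$. By the Itô isometry and martingale convergence,
$$P\sum_lD_l(B^l+\phi^{l-1})\to P(G(1)+b(1))\quad\text{in }L^2\text{ as }N\to\infty .\tag{D.1}$$

By equivariance, $\mathbb E\phi^l\phi^{l\mathsf T}$ is block diagonal, and each block is a multiple of the corresponding block of $P$. Taking traces gives $\bar\alpha\,\mathbb E\phi^l\phi^{l\mathsf T}\prec I$.

We may assume that $\phi^l$ is smooth and bounded, with bounded derivatives. To arrange this, approximate it in $L^2$, average over permutations, subtract the conditional mean and apply $P$. All the properties above are preserved, with an arbitrarily small error in (D.1).

Let $A=X/\sqrt d$, and let the seed consist of standard Gaussian matrices $\Xi^1,\dots,\Xi^N\in\mathbb R^{d\times m}$, whose $i$-th columns form $\omega_i$. Starting from $\mathsf W^1=\Xi^1$, iterate
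$$\mathsf B^l=A\mathsf W^l-\phi^{l-1},\qquad \mathsf H^{l+1}=A^{\mathsf T}\phi^l-\sum_{j\le l}\mathsf W^jC_{lj}^{\mathsf T},\qquad \mathsf W^{l+1}=\mathsf H^{l+1}+\Xi^{l+1}\big(I-\bar\alpha\,\mathbb E\phi^l\phi^{l\mathsf T}\big)^{1/2}.$$
Here $\phi^l$ is applied to the rows of $(y,\mathsf B^1,\dots,\mathsf B^l)$, and $C_{lj}=\bar\alpha\,\mathbb E[\partial\phi^l/\partial B^j]$.

This is an approximate message passing iteration with Lipschitz nonlinearities. We use state evolution ([JM13, Theorem 1]; see [MZ24, Section 4.1] for the form with memory). It states that the joint empirical laws of the rows of $(y,(\mathsf B^l)_l)$ and of $((\Xi^l)_l,(\mathsf H^l)_l)$ converge in Wasserstein-2 distance. In the limit, $\mathsf B$ and $\mathsf H$ are centered Gaussian, independent of $y$ and $\Xi$ respectively, with
$$\mathbb E\,\mathsf B^l\mathsf B^{j\mathsf T}=\mathbb E\,\mathsf W^l\mathsf W^{j\mathsf T},\qquad \mathbb E\,\mathsf H^{l+1}(\mathsf H^{j+1})^{\mathsf T}=\bar\alpha\,\mathbb E\,\phi^l\phi^{j\mathsf T}.$$
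The $\phi^l$ are martingale differences. By induction, the limiting $\mathsf W^l$ are independent $\mathsf N(0,I_m)$ vectors, and so are the limiting $\mathsf B^l$.

Output $\tilde W=d^{-1/2}\sum_l\mathsf W^lD_lP$. Then $\tilde W^{\mathsf T}\tilde W\to P$ and $X\tilde W=\sum_l(\mathsf B^l+\phi^{l-1})D_lP$. The claim about the empirical law follows from (D.1).

On the set where $\|X\|_{\rm op}$ and all $\|\Xi^l\|_F$ are at most $C\sqrt d$, every iterate has norm $O(\sqrt d)$ and is $O(1)$-Lipschitz, by induction. Hence $\tilde W$ is $O(d^{-1/2})$-Lipschitz there. ∎

### D.2 Choosing the reaction term

Choose a measurable function $\beta_i(t)\in[0,1]$ for each group, and put $\nu_i=(\alpha^{-1}-\beta_i^2)^{1/2}$. Inside $\mathrm{Av}$, the derivatives of $\xi$ are evaluated at each group's clock. Define
$$\varsigma^2=\mathrm{Av}[\dot q\,\xi'],\qquad \Phi(t,\rho;\beta)=\frac{\big(\varsigma-\mathrm{Av}[\beta\sqrt{\dot q\,\xi'}]\big)^2}{2\rho}-\mathrm{Av}\big[\nu\,\dot q\sqrt{\xi''}\big].\tag{D.2}$$

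**Proposition D.2.** *Let $\rho>0$ be Lipschitz on $[0,1]$, with $\rho(0)>\tau$ and $\rho'\ge\Phi(t,\rho;\beta)$ almost everywhere. Then an efficient stable algorithm achieves*
$$\widehat{\mathcal R}\le\tfrac12\rho(1)^2+o(1),\qquad \mathcal R=\tfrac12(\tau^2+\xi(1))+o(1).$$
*With one group, the algorithm is symmetric.*

*Proof.* Define $F,J,H$ as in (C.5), with $G$ in place of $B$. Then $dF=\langle J,dG\rangle$ and $dJ_i=H_i\,dG_i$. As in (C.6), the averages of $mJ_i^2$ and $mH_i^2$ over a group equal $\xi'(q_i)$ and $\xi''(q_i)$, up to $O(m^{-1/2})$ in every fixed $L^p$.

Choose $t_0>0$ with $\tau^2+\mathrm{Av}[\xi(q(t_0))]\le\rho(t_0)^2$. For $t\ge t_0$ put
$$\hat\beta=\mathrm{Av}[\beta\sqrt{\dot q\,\xi'}]/\varsigma,\qquad \hat\chi=\mathrm{Av}[\nu\dot q\sqrt{\xi''}]/\rho ,$$
and set both to zero for $t<t_0$. Let $r$ solve
$$dr=-(1-\hat\beta)\,dF-\hat\chi\,r\,dt,\qquad r(0)=y .$$
Its moments are bounded uniformly in $m$. The function $u=\mathbb Er^2$ satisfies $u'=(1-\hat\beta)^2\varsigma^2-2\hat\chi u+O(1/m)$. By hypothesis, $(\rho^2)'\ge(1-\hat\beta)^2\varsigma^2-2\hat\chi\rho^2$ on $[t_0,1]$. Hence $u\le\rho^2+o(1)$ on that interval.

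Let $M=0$ up to time $t_0$, and afterwards let
$$dM_i=\frac{\nu_i}{\rho\sqrt{\xi''(q_i)}}\,rH_i\,dB_i-\frac{\beta_i}{\varsigma\sqrt{\xi'(q_i)}}\,J_i\,dF .$$
The deterministic coefficients are bounded on $[t_0,1]$. By exchangeability within groups,
$$m\frac d{dt}\mathbb EM_i^2=\nu_i^2\,\frac u{\rho^2}+\beta_i^2+O(m^{-1/2})\le\frac1\alpha+o(1).\tag{D.3}$$
Put $b_i=\int\sqrt{\dot q_i}\,dM_i$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\|b(t)\|^4\le C$.

Apply Itô's formula to $\langle J,b\rangle$. Up to errors $O(m^{-1/2})$ in $L^2$, its three terms are as follows.

- The integral $\int\langle b,dJ\rangle$ vanishes, because its quadratic variation has rate at most $C\|b\|^2/m$.
- The integral $\int\langle J,db\rangle$ equals $-\int\hat\beta\,dF$. The first part of $dM$ contributes quadratic variation at rate at most $Cr^2/m$.
- The covariation $\sum_i[J_i,b_i]$ equals $\int\hat\chi r\,dt$. The second part of $dM$ contributes at rate at most $C\sum_i|H_i|J_i^2=O(m^{-1/2})$.

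Therefore
$$y-F(1)-\langle J(1),b(1)\rangle=r(1)+o(1)\quad\text{in }L^2 .\tag{D.4}$$

Now evaluate the network at the preactivations $P(G(1)+b(1))$. The linear part of $\sigma$ cancels exactly. Expand $\tilde\sigma$ around $G(1)$, with increment $\Delta=b(1)-(I-P)(G(1)+b(1))$. We have $\mathbb E\|\Delta\|^4\le C$, and the remainder is at most $C\|\Delta\|^2/\sqrt m$. Also $\|(I-P)J(1)\|$ is $O(m^{-1/2})$ in $L^4$. So the output equals $F(1)+\langle J(1),b(1)\rangle+o(1)$ in $L^2$. By (D.4), its mean square error is at most $\rho(1)^2+o(1)$.

By (D.3), Lemma D.1 applies to $(1-\epsilon)M$ for large $m$. This rescaling changes the output by $O(\epsilon)$ in $L^2$. Normalize the columns of $\tilde W$, whose limiting norms are $1+O(1/m)$. This preserves stability and changes the output by $O(m^{-1/2})$. Letting $\epsilon\to0$ slowly with $m$ proves the bound on $\widehat{\mathcal R}$.

In the limit, each group forms a regular simplex, and different groups are orthogonal. Thus $\mathbb Ef(x_{\rm new})^2\to\gamma^2\tilde h(1)+O(1/m)$, which gives the test error. ∎

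### D.3 Proof of Theorem 1(b)

Take one group with $q(t)=t$. Then $\min_\beta\Phi=\Psi$. Let $\rho$ solve (2.1). Use the minimizing $\beta$ while $\rho>0$, and $\beta=1$ afterwards. Since $\Phi$ is nonincreasing in $\rho$ and nonpositive at $\beta=1$, the function $\max(\rho,0)+\epsilon$ satisfies the hypothesis of Proposition D.2. Let $\epsilon\to0$ slowly with $m$. Theorem 1(a) gives the reverse inequality. ∎

### D.4 Proof of Theorem 3(b)

Take $\gamma=\tau\gamma_{\rm sym}$, so that the solution of (2.1) ends at $\rho(1)=0$. Since $h''(0)=0$, the first nonzero Taylor coefficient of $\xi$ has degree $p\ge3$.

Use two groups, whose clocks both equal $t$ on $[\delta,1]$. On $[0,\delta]$ let them be $\delta q_\pm(t/\delta)$, for one of two choices:
$$\text{synchronous: }q_\pm(t)=t,\qquad\qquad\text{staggered: }q_\pm(t)=t\pm\tfrac12t(1-t).$$
In both cases, solve $\rho'=\min_{\beta_+,\beta_-}\Phi$ on $[0,\delta]$ with $\rho(0)=\tau$. By convexity, the synchronous choice reproduces (2.1). We show that the staggered choice gives a strictly smaller $\rho(\delta)$ when $\delta$ is small.

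**Expansion.** Write $\xi(\delta q)=\epsilon^2\zeta(q)$ with $\epsilon^2=\xi(\delta)$. Then $\zeta'\le\zeta''$, and $\zeta\to q^p$ in $C^2[0,1]$ as $\delta\to0$. Rescaling time to $[0,1]$ replaces $\xi$ by $\epsilon^2\zeta$ in (D.2). From here on, write $\varsigma^2=\mathrm{Av}[\dot q\,\zeta']$.

We have $\rho=\tau+O(\epsilon)$. Since $\zeta'\le\zeta''$, the derivative of $\Phi$ in $\beta_\pm$ is positive once $\beta_\pm>C\epsilon$. So the minimizer is $O(\epsilon)$, uniformly in time. For such $\beta$,
$$\Phi=-\frac\epsilon{\sqrt\alpha}\mathrm{Av}[\dot q\sqrt{\zeta''}]+\frac{\epsilon^2\varsigma^2}{2\rho}+\mathrm{Av}\Big[\frac{\epsilon\sqrt\alpha}2\,\dot q\sqrt{\zeta''}\,\beta^2-\frac{\epsilon^2\varsigma}\rho\sqrt{\dot q\,\zeta'}\,\beta\Big]+O(\epsilon^4).$$
The third term is minimized at some $\beta=O(\epsilon)$, with minimum value
$$-\frac{\epsilon^3\varsigma^2}{2\sqrt\alpha\,\rho^2}\,\mathrm{Av}\big[\zeta'/\sqrt{\zeta''}\big].$$

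Let $E(q)=\int_0^q\sqrt{\zeta''}$. Then $\rho=\tau-\epsilon\,\mathrm{Av}[E(q)]/\sqrt\alpha+O(\epsilon^2)$. Substitute this in the second term and integrate, using $\varsigma^2dt=d\,\mathrm{Av}[\zeta(q)]$. In the original time variable, we obtain
$$\rho(\delta)=\tau-\frac{\epsilon E(1)}{\sqrt\alpha}+\frac{\epsilon^2}{2\tau}+\frac{\epsilon^3}{2\sqrt\alpha\,\tau^2}\int_0^1\mathrm{Av}\Big[E(q)-\frac{\zeta'(q)}{\sqrt{\zeta''(q)}}\Big]\,d\,\mathrm{Av}[\zeta(q)]+O(\epsilon^4).\tag{D.5}$$
The first three terms do not depend on the clocks.

**Comparison.** As $\delta\to0$, we have the bounded pointwise convergence
$$E(q)-\frac{\zeta'(q)}{\sqrt{\zeta''(q)}}\ \to\ c_p\,q^{p/2},\qquad c_p=\frac{p-2}{\sqrt{p(p-1)}}>0 .$$
Put $u_\pm=q_\pm^{p/2}$. The integral in (D.5) converges to $c_p$ times
$$\int\mathrm{Av}[u]\,d\,\mathrm{Av}[u^2]=\frac23-\frac14\int(u_+-u_-)\,d(u_+^2-u_-^2)=\frac23-\frac18\int(u_+-u_-)^2\,d(u_++u_-).$$
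The last step is an integration by parts. The final integral vanishes for synchronous clocks and is positive for staggered clocks. So staggering strictly lowers $\rho(\delta)$ for some fixed small $\delta$.

**Conclusion.** Continue the staggered solution by (2.1) on $[\delta,1]$. Solutions are strictly ordered, so now $\rho(1)<0$. By continuity, this persists for some initial value $\tau'>\tau$. Multiplying both $\rho$ and $\gamma$ by $\tau/\tau'$ gives a solution that starts at $\tau$, has complexity strictly below $\tau\gamma_{\rm sym}$, and reaches zero. Apply Proposition D.2 as in Appendix D.3. ∎

## Appendix E. Proof of Theorem 4

We adapt the second moment calculation of [MS23, Proposition 3.1] to the network, and then use concentration as in [Fri90]. Put
$$I(u)=-\tfrac12\log(1-u^2),\qquad \bar h=\tilde h/\tilde h(1),\qquad M_\sigma=\sup_{0<u<1}\bar h(u)/I(u).$$

**Lemma E.1.** *For pure noise, if $v:=\gamma^2\tilde h(1)>\alpha\tau^2M_\sigma/(1-\alpha)$ and all $a_i=\gamma\sqrt m$, then $\min_W\widehat{\mathcal R}=o(1)$.*

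*Proof.* Let $O\in\mathbb R^{d\times m}$ be a uniformly random orthonormal frame. With $P=I_m-\mathbf 1\mathbf 1^{\mathsf T}/m$, the matrix $W=(1-1/m)^{-1/2}OP$ has unit columns. The network output is $\mathsf f(O^{\mathsf T}x)$ for a $C$-Lipschitz function $\mathsf f$. As in Appendix D.2, $\mathsf f(z)=\gamma m^{-1/2}\sum_i\tilde\sigma(z_i)+o(1)$ in $L^2$ for standard Gaussian $z$.

Let $z,z'$ be standard Gaussian vectors with cross-covariance $Q$, and put $\varrho(Q)=m^{-1}\sum_{ij}\bar h(Q_{ij})$. Along any sequence with $m\to\infty$ and $\varrho(Q)\to\varrho$, the pair $(\mathsf f(z),\mathsf f(z'))$ converges in law to a Gaussian pair with variances $v$ and correlation $\varrho$. To see this, truncate the Hermite expansion of $\tilde\sigma$ and pass to a subsequence along which all covariances converge. Each Hermite component satisfies the classical central limit theorem. By [PT05], for a vector of elements of fixed Wiener chaoses with converging covariance, Gaussian limits of the coordinates imply a joint Gaussian limit.

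Fix $\epsilon>0$, let $k(y,f)=e^{-(y-f)^2/(2\epsilon)}$, and define
$$p(y)=\mathbb E\,k(y,\mathsf f(z)),\qquad p_Q(y)=\mathbb E\,k(y,\mathsf f(z))\,k(y,\mathsf f(z')).$$
By Jensen's inequality, their logarithms are $O(1+y^2)$, uniformly in $m$ and $Q$. For an exactly Gaussian pair,
$$\log\frac{p_Q(y)}{p(y)^2}=I(\varrho')+\frac{y^2}{v+\epsilon}\,\frac{\varrho'}{1+\varrho'},\qquad \varrho'=\frac{\varrho v}{v+\epsilon}.$$
The convergence above holds along every sequence, so it is uniform in $Q$. By dominated convergence, there are functions $\Delta_m\ge0$, not depending on $Q$, with $\mathbb E\Delta_m(y)\to0$ and
$$\log\frac{p_Q(y)}{p(y)^2}\le I(|\varrho(Q)|)+\frac{y^2}v|\varrho(Q)|+\Delta_m(y).\tag{E.1}$$

Let $u_i\le1$ be the norm of row $i$ of $Q$. Since $\bar h$ contains only degrees at least two, $|\varrho(Q)|\le m^{-1}\sum_i\bar h(u_i)$. Convexity of $I$, the definition of $M_\sigma$ and Hadamard's inequality give
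$$I(|\varrho|)\le\frac1m\sum_iI(u_i),\qquad |\varrho|\le\frac{M_\sigma}m\sum_iI(u_i),\qquad \sum_iI(u_i)\le-\tfrac12\log\det(I_m-QQ^{\mathsf T}).$$

Let $\mathcal Z=\mathbb E_O\exp(-n\widehat{\mathcal R}/\epsilon)$. By hypothesis we can choose $\lambda$ with $\alpha(1+\tau^2M_\sigma/v)<\lambda<1$. With high probability over $y$, (E.1) gives
$$\frac{\mathbb E[\mathcal Z^2\mid y]}{\mathbb E[\mathcal Z\mid y]^2}\le e^{n\,o(1)}\ \mathbb E\det(I_m-QQ^{\mathsf T})^{-\lambda d/2},$$
where $Q=O^{\mathsf T}O'$ for two independent frames. The density of $Q$ is proportional to $\det(I_m-QQ^{\mathsf T})^{(d-2m-1)/2}$. So the last expectation is at most polynomial in $d$.

By the Paley–Zygmund inequality, $\mathcal Z\ge\frac12\mathbb E[\mathcal Z\mid y]$ with conditional probability at least $e^{-n\,o(1)}$. On that event,
$$\min_O\widehat{\mathcal R}\le\frac\epsilon2\Big(\log\big(1+\tfrac v\epsilon\big)+\frac{\tau^2}v\Big)+o(1).$$
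The function $\min_O\widehat{\mathcal R}^{1/2}$ is $Cn^{-1/2}$-Lipschitz in $X$, with $C$ independent of $m$. Gaussian concentration therefore gives the same bound with high probability, at the cost of another $o(1)$. Let $\epsilon\to0$. ∎

For $\sigma(z)=\sqrt2\sin(\Omega z)$, we have
$$h(q)=2e^{-\Omega^2}\sinh(\Omega^2q)\le e^{-\Omega^2(1-q)},\qquad h''=\Omega^4h .$$
Hence $\mathcal E\le2$, and Appendix C.1 gives the lower bound for stable algorithms.

As $\Omega\to\infty$, $\tilde h(1)\to1$. For $u\le1-1/\Omega$,
$$\tilde h(u)\le\tfrac12u^2h''(u)\le\Omega^4e^{-\Omega}\,I(u).$$
For larger $u$, we have $I(u)\ge\frac12\log(\Omega/2)$. Thus $\limsup_{\Omega\to\infty}M_\sigma\log\Omega\le2$. For large $\Omega$, the value of $\gamma$ in Theorem 4 therefore satisfies the hypothesis of Lemma E.1. ∎
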